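# Types of Analytic Lower Triangular Forms Whose Linearization Decides Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Sun classified single-input lower triangular forms by their essential multi-indices. For real analytic systems, this paper finds all the types within which the linearization at the equilibrium decides local asymptotic stabilizability by continuous static state feedback. They form two families. The first consists of the odd types, whose members are known to be stabilizable. The second consists of types that we call parametric. For a system of parametric type, stabilizability and local asymptotic controllability are both equivalent to an eigenvalue condition. The condition allows uncontrollable Jordan blocks of any size on the imaginary axis and, for some types, uncontrollable growing oscillations. Every other type contains two polynomial systems with the same linearization, of which one is stabilizable and the other is not even asymptotically controllable. The corresponding problem for the classification by least multi-indices is also solved.

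## I. Introduction

Linearization is usually the first step in stabilizing a nonlinear system, but it fails in critical cases, where the answer depends on the nonlinear terms. This paper asks whether the discrete invariants of a lower triangular form can exclude critical cases altogether. The systems considered are

$$
\dot x_i=f_i(x_1,\dots,x_{i+1}),\quad i=1,\dots,n-1,\qquad \dot x_n=u, \tag{1}
$$

where the $f_i$ are real analytic, $f_i(0)=0$, and $\partial f_i/\partial x_{i+1}\not\equiv0$. Zhang and Sun [1] divided these systems into types, first by least multi-indices and then, more finely, by essential multi-indices. They suggested regarding the corresponding monomials as control terms, and observed that some control strategies work throughout a type. We ask for which types these terms are strong enough that stabilizability can be read from the linearization, whatever the other terms are.

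We first recall the related work. Systems equivalent to (1) were characterized in [2]. An uncontrollable eigenvalue with positive real part excludes $C^1$ stabilizers [3], but it does not exclude continuous ones. Indeed, (1) has a continuous stabilizer whenever every $f_i(0,\dots,0,s)$ vanishes to odd order in $s$. This goes back to Coron and Praly [4]; see [5] for a constructive treatment and [6] for global results. Analytic systems in the plane were settled by Dayawansa, Martin, and Knowles [7]. In higher dimensions, center manifold and bifurcation methods treat a few uncontrollable critical modes under conditions on the nonlinear coefficients [8]–[10].

Three other lines of work supply ideas used below. Linear systems with nonnegative inputs were studied in [11], [12], and Lipschitz stabilizers for them were constructed by Smirnov [13]. Linear systems without exponentially growing modes can be stabilized by small inputs [14], and implicitly defined Lyapunov functions for bounded inputs go back to Korobov [15]. Finally, bilinear systems have been stabilized by damping when the drift is neutrally stable [16], and by variable structure feedback when they are linearizable outside a null set [17]. In our problem, the control has a definite sign or vanishes on a hyperplane, and its two-sided part is of higher order than the state. It must nevertheless overcome Jordan blocks and arbitrary quadratic terms.

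Theorem 2 shows that, apart from the odd types, exactly one family has no critical case. In this family, for some $m$, the first $m-1$ equations are nonsingular and the equations after the $m$th are of odd order. The $m$th equation has an essential monomial $x_1x_{m+1}^q$ with $q$ odd, and the order $p$ of $f_m(0,\dots,0,s)$ is either infinite or an even number greater than $2q$.

Theorem 1 gives the test for this family. Let $A_m$ be the leading $m\times m$ block of the Jacobian. If $p=\infty$, the system is stabilizable exactly when $A_m$ has no eigenvalue with positive real part. If $p<\infty$, it is stabilizable exactly when $A_m$ has no positive real eigenvalue. To our knowledge, neither this test in arbitrary dimension nor the list of types has been obtained before.

Section II states the problem. Section III constructs the feedback laws. Section IV proves the two theorems and gives examples, and Section V concludes.

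## II. Problem Formulations

All statements are local at the origin. A last equation $\dot x_n=f_n+g_nu$ with $f_n(0)=0$ and $g_n(0)\ne0$ reduces to the one in (1) by feedback. Trajectories are locally absolutely continuous, inputs are measurable and locally bounded, and differential inequalities are understood almost everywhere. The letters $C$ and $c$ denote positive constants that may change from line to line.

We recall the classifications of [1]. A multi-index $\alpha=(\alpha_1,\dots,\alpha_{i+1})$ is *proper* if $\alpha_{i+1}\ge1$. Write $\alpha\preceq\beta$ if

$$
\alpha_1+\dots+\alpha_j\le\beta_1+\dots+\beta_j,\qquad j=1,\dots,i+1 .
$$

Among the proper multi-indices occurring in the Taylor series of $f_i$, the $\preceq$-minimal ones are called *essential*. They form a finite set $E^i$, which contains the lexicographically least one, $\alpha^i$. System (1) has type $[\![E^1,\dots,E^{n-1}]\!]$ and coarser type $[\alpha^1,\dots,\alpha^{n-1}]$. Both are feedback invariants [1]. Unless stated otherwise, "type" means the former.

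**Definition 1.** System (1) is *stabilizable* if some continuous feedback $u=k(x)$ with $k(0)=0$ makes the origin locally asymptotically stable. It is *asymptotically controllable* if, for every $r>0$, each state sufficiently near the origin starts a trajectory that stays in $|x|\le r$ and tends to the origin.

Stabilizability implies asymptotic controllability.

**Definition 2.** A type *has a critical case* if it contains two systems with the same linearization at the origin, exactly one of which is stabilizable.

The problem is to find the types that have no critical case. The answer involves two numbers determined by each $E^i$. This set contains at most one element of the form $(0,\dots,0,p)$ and at most one of the form $(1,0,\dots,0,q)$. Denote their last entries by $p_i$ and $q_i$, with the value $\infty$ if the element is absent. Then $p_i$ is the order of $f_i(0,\dots,0,s)$ at $s=0$. If $p_i\le2$, then $(0,\dots,0,p_i)$ is the only element of $E^i$.

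**Definition 3.** A type is *odd* if all the $p_i$ are odd integers. Otherwise, let $m$ be the largest index for which $p_m$ is even or infinite. The type is *parametric* if

$$
p_1=\dots=p_{m-1}=1,\qquad q_m\ \text{is an odd integer},\qquad 2q_m<p_m .
$$

For a system whose type is not odd, we put $A_m=\big(\partial f_i/\partial x_j(0)\big)_{i,j\le m}$. Since $p_m>1$, all its eigenvalues are uncontrollable eigenvalues of the linearization.

## III. Construction of Stabilizing Feedbacks

Subsection A shows how to pass through equations of odd order. Subsection B collects three auxiliary facts. Subsection C contains the main construction.

### A. Adding Equations of Odd Order

A function is called *admissible* if it is continuous near the origin, vanishes there, and is locally Lipschitz away from the origin. We say that the origin is *asymptotically stable for a family of trajectories* if it is Lyapunov stable uniformly over the family, and all members defined on $[0,\infty)$ that start sufficiently near it converge to it.

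**Definition 4.** Let $\dot x=F(x,v)$ be analytic, with scalar input $v$ and $F(0,0)=0$. A *stabilizing band* is a pair $(k,\rho)$ of admissible functions of $x$ with the following properties.

(B1) $|x|+|k|\le C\rho$.

(B2) For every $K$ there are a constant $C_K$ and a punctured neighborhood of the origin in which $|\dot k|+|\dot\rho|\le C_K\rho$ along all trajectories with $|v|\le K\rho$.

(B3) The origin is asymptotically stable for the trajectories with $|v-k|\le\rho$.

The next lemma adapts the method of adding an integrator [4], [6] to this notion.

**Lemma 1.** Suppose $\dot x=F(x,v)$ has a stabilizing band. Let $f(x,v,w)$ be analytic, and let $f(0,0,w)$ vanish to odd order $p$. Then

$$
\dot x=F(x,v),\qquad \dot v=f(x,v,w),
$$

with input $w$, has a stabilizing band. The conclusion also holds when $x$ is absent.

*Proof.* After rescaling $w$, we have $f=w^p+O(|x|+|v|+|w|^{p+1})$. Choose $L\ge1$ with $|k|\le(L-1)\rho$, and put

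$$
z=\frac{v-k}{\rho},\qquad s=\max(-1,\min(z,1)),\qquad \sigma=\max(L\rho,|v|).
$$

Where $|v|>L\rho$, we have $s=\operatorname{sgn}v$ and $\sigma=|v|$. These formulas extend $s$ and $\sigma$ as locally Lipschitz functions of $(x,v)\neq0$. For a large constant $M$, define

$$
\rho_1=(M\sigma)^{1/p},\qquad k_1=-2s\rho_1 .
$$

These functions are admissible and satisfy (B1).

If $|w|\le K\rho_1$, then $|\dot v|\le C\sigma$. It follows that $|\dot\sigma|\le C\sigma$ and $|\dot s|\le C$. This is immediate where $|v|>L\rho$, and it follows from (B2) for $(k,\rho)$ where $|v|<2L\rho$. Thus $(k_1,\rho_1)$ satisfies (B2). In particular, such trajectories neither leave nor reach the origin in finite time.

Now let $|w-k_1|\le\rho_1$. Where $s=\pm1$, we have $sw\le-\rho_1$. For large $M$, it follows near the origin that

$$
s\dot v\le-\tfrac12|w|^p+C\sigma\le-\tfrac14M\sigma .
$$

Where $1\le|z|\le3L$, we have $|v|\le4L\rho$, and so

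$$
\frac{d|z|}{dt}\le-\frac M4+(1+3L)C_{4L}\le-1
$$

if $M$ is large enough.

A trajectory therefore passes through at most three stages. While $|v|>L\rho$, the quantity $\sigma=|v|$ decays exponentially, and $|x|\le C\sigma$. Once $|v|\le L\rho$, we have $|z|\le2L$. The set $|z|\le1$ is then reached within time $2L$, during which $\sigma$ grows by at most a fixed factor. This set is never left, and on it (B3) for $(k,\rho)$ applies and $|v|\le L\rho$. This proves (B3).

When $x$ is absent, take $\sigma=|v|$ and $s=\operatorname{sgn}v$. Only the first stage occurs. ∎

Applying the lemma repeatedly, and finally to $\dot x_n=u$, gives the following corollary. Its second assertion is the known result of [4], [5].

**Corollary 1.** Suppose the first $m$ equations of (1), with input $x_{m+1}$, have a stabilizing band, and $p_i$ is odd for $m<i<n$. Then (1) is stabilizable by an admissible feedback. Every system of odd type is stabilizable as well.

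### B. Auxiliary Lemmas

The three lemmas of this subsection are essentially known, and we prove them in the forms we need. The first belongs to the theory of [11]–[13].

**Lemma 2.** Let $(H,h)$ be a controllable single-input pair, where $H$ has no eigenvalue on the imaginary axis or on the positive real axis. There are $\lambda>0$ and Lipschitz functions $W$ and $\kappa\ge0$, positively homogeneous of degree one, such that $W(y)\ge c|y|$ and

$$
\frac{d}{dt}W(y)\le-\lambda W(y)+C\,|\dot y-Hy-h\kappa(y)| \tag{2}
$$

along every absolutely continuous curve. If $H$ is Hurwitz, one can take $\kappa=0$.

*Proof.* If $H$ is Hurwitz, take the square root of a quadratic Lyapunov function. In general, let $W(y_0)$ be the infimum of $\int_0^\infty(|y|+w)\,dt$ over the trajectories of $\dot y=Hy+hw$ with $y(0)=y_0$ and $w\ge0$. This function is convex and positively homogeneous. The integral bounds the $L^1$ norms of $y$ and $\dot y$, and hence $\sup|y|$, up to a constant factor. In particular, $W(y_0)\ge c|y_0|$.

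The convex cone $\{W<\infty\}$ contains the stable subspace and all points $-\int_0^Te^{-Ht}hw\,dt$ with $w\ge0$. Suppose it is not the whole space. Then some row $\pi\ne0$ annihilates the stable subspace and satisfies $\pi e^{-Ht}h\ge0$ for $t\ge0$. By controllability this exponential polynomial is nonzero, and all its exponents are nonreal. Its leading part as $t\to\infty$ is a positive function times a nonzero trigonometric sum of mean zero. Such a sum has negative lower limit, which is a contradiction. Hence $W$ is finite, and therefore Lipschitz.

Let $y_0\neq0$, and let $\pi$ be a subgradient of $W$ at $y_0$ with $\pi h\ge0$. For a trajectory that is optimal to within $t^2$, the subgradient inequality gives

$$
\int_0^t\big(|y|+\pi Hy+(1+\pi h)w\big)\,ds\le t^2 .
$$

Thus $\int_0^tw=O(t)$, so $y=y_0+O(t)$ on $[0,t]$. Letting $t\to0$ yields $\pi Hy_0\le-|y_0|$.

The compact convex set $\{(\pi h,\pi Hy_0):\pi\in\partial W(y_0)\}$ consequently misses the closed positive quadrant. By strict separation, some linear form with nonnegative coefficients is negative on it. By compactness, the second coefficient can be taken positive. So there is $w_0\ge0$ with $\pi(Hy_0+hw_0)<0$ for all $\pi\in\partial W(y_0)$. Since $\partial W$ is upper semicontinuous, the same $w_0$ works near $y_0$.

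Combine these constants by a smooth partition of unity on the unit sphere, and extend homogeneously to obtain $\kappa$. By compactness, $\pi(Hy+h\kappa(y))\le-\lambda W(y)$ for some $\lambda>0$ and all $\pi\in\partial W(y)$. Finally, $\frac{d}{dt}W(y)=\pi\dot y$ for such $\pi$ whenever both derivatives exist. This gives (2). ∎

Let $N$ be the $d\times d$ matrix with ones just above the diagonal and zeros elsewhere, and let $e_d$ be the last basis vector. Pairs of inequalities like the following are familiar from high-gain design [18].

**Lemma 3.** For every positive diagonal matrix $G$, there are a real symmetric $P>0$ and a real row $\Gamma$ such that

$$
GP+PG>0,\qquad (N+e_d\Gamma)^TP+P(N+e_d\Gamma)<0 .
$$

*Proof.* Let $Q$ be symmetric and tridiagonal, with $Q_{jj}=a_j^2$ and $Q_{j,j+1}=-\epsilon a_ja_{j+1}$. Fix $\epsilon>0$ so small that $Q>0$ and $GQ+QG>0$. This choice does not depend on the positive numbers $a_j$.

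In the leading block of size $d-1$ of $\Xi=NQ+QN^T$, the nonzero entries on and above the diagonal are

$$
\Xi_{jj}=-2\epsilon a_ja_{j+1},\qquad \Xi_{j,j+1}=a_{j+1}^2,\qquad \Xi_{j,j+2}=-\epsilon a_{j+1}a_{j+2}.
$$

Take $a_j=\Lambda^{j^2}$. Then $\Xi_{jk}^2/(\Xi_{jj}\Xi_{kk})\to0$ for $j\ne k$ as $\Lambda\to\infty$, so the block is negative definite for large $\Lambda$. Hence $\Xi-2\tau e_de_d^T<0$ for large $\tau$. Take $P=Q^{-1}$ and $\Gamma=-\tau e_d^TP$. ∎

The third lemma is a sublevel estimate of van der Corput type.

**Lemma 4.** Let $a$ be a complex function on an interval of length at most one, with $a^{(d-1)}$ Lipschitz. Suppose $|a^{(j)}|\le C_1$ for $0\le j\le d$, and $\max_{0\le j<d}|a^{(j)}|\ge1/C_1$ everywhere. Then, for every $\theta>0$, the set $\{|a|\le\theta\}$ has measure at most $C\theta^{1/d}$, where $C$ depends only on $C_1$ and $d$.

*Proof.* We may assume that $\theta$ is small. Divide the interval into a bounded number of pieces, on each of which $|g^{(j)}|\ge1/(2C_1)$ for some $j<d$, where $g$ is the real or the imaginary part of $a$. If $j=0$, the piece misses the set.

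Suppose $j\ge1$ and the set meets the piece in measure $\ell>0$. Choose $j+1$ points of the intersection at mutual distances at least $\ell/(2j)$. The mean value theorem for divided differences gives

$$
\frac{1}{2C_1\,j!}\le(j+1)\,\theta\,(2j/\ell)^j .
$$

Hence $\ell\le C\theta^{1/j}\le C\theta^{1/d}$. ∎

### C. Linear Systems with a Degenerate Input Constraint

Consider a system in controllable canonical form,

$$
\dot x=Ax+bw,\qquad x\in\mathbb R^m, \tag{3}
$$

so that $\dot x_j=x_{j+1}$ for $j<m$ and $b=e_m$. We need a robust stabilizer of superlinear order that is nonnegative, or even zero, near the hyperplane $x_1=0$.

**Proposition 1.** Let $0<\gamma<1$, and suppose $A$ has no positive real eigenvalue. There are admissible functions $R$ and $\psi$ and constants $\delta,\eta>0$ such that the following statements hold near the origin.

(a) $|x|\le CR$ and $|\psi|\le CR^{1+\gamma}$. Where $|x_1|\le\delta R$, we have $\psi\ge0$. If $A$ has no eigenvalue with positive real part, then $\psi=0$ there.

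(b) For every $K$, the nonzero trajectories of (3) with $|w|\le KR^{1+\gamma}$ satisfy $|\dot R|\le C_KR$ and $|\dot\psi|\le C_KR^{1+\gamma}$.

(c) The origin is asymptotically stable for the trajectories with $|w-\psi|\le\eta R^{1+\gamma}$.

*Proof.* We give each Jordan block on the imaginary axis its own slow time scale and switch its control off near $x_1=0$. We then show that, whenever a block dominates the state, the control is off for only a small fraction of that block's time scale.

*Step 1: Coordinates.* Let $\Omega$ be the set of real $\omega$ for which $\mathrm i\omega$ is an eigenvalue of $A$, and let $d_\omega$ be its multiplicity. By controllability, a linear change of coordinates turns (3) into

$$
\dot z_\omega=(\mathrm i\omega+N)z_\omega+e_{d_\omega}w\quad(\omega\in\Omega),\qquad \dot y=Hy+hw .
$$

Here $z_\omega\in\mathbb C^{d_\omega}$, $z_{-\omega}=\bar z_\omega$, the vector $y$ is real, and Lemma 2 applies to $(H,h)$. Absent components are to be omitted below. Every eigenvector of $A$ has a nonzero first entry. Therefore

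$$
x_1=\sum_{\omega}c_\omega z_{\omega,1}+\big(\text{a linear form in }y\text{ and the }z_{\omega,j},\ j\ge2\big),\qquad c_\omega\ne0 . \tag{4}
$$

For a scale $r>0$, put

$$
\zeta_{\omega,j}=r^{-1-\gamma(j-1)/d_\omega}z_{\omega,j},\qquad Y=r^{-1-\gamma}y,\qquad \tilde w=r^{-1-\gamma}w,
$$

and write $X(x,r)=((\zeta_\omega),Y)$. When $r$ is constant,

$$
\dot\zeta_\omega=\mathrm i\omega\zeta_\omega+\mu_\omega(N\zeta_\omega+e_{d_\omega}\tilde w),\qquad \dot Y=HY+h\tilde w,\qquad \mu_\omega=r^{\gamma/d_\omega}. \tag{5}
$$

*Step 2: The feedback.* Take $P_\omega=P_{-\omega}$ and $\Gamma_\omega=\Gamma_{-\omega}$ from Lemma 3, with $G=\operatorname{diag}(1+\gamma(j-1)/d_\omega)$. Take $W$ and $\kappa$ from Lemma 2, with $\kappa=0$ if $H$ is Hurwitz. For a constant $M\ge1$, set

$$
V_\omega=\zeta_\omega^*P_\omega\zeta_\omega,\qquad V_y=W(Y)/M,\qquad V=\max_jV_j,
$$

where $j$ ranges over $\Omega$ and the label $y$. For fixed $x$,

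$$
-CV_j\le r\,\partial_rV_j\le-cV_j, \tag{6}
$$

with constants independent of $M$. For $x\ne0$, let $R(x)$ be the unique $r$ with $V=1$, and put $R(0)=0$. Thus $R$ is the maximum of the functions defined in the same way by the individual $V_j$. Each of these is continuous, and locally Lipschitz where it is positive. So $R$ is admissible.

Define the real linear functions

$$
U=\sum_\omega\Gamma_\omega\zeta_\omega,\qquad Y^\circ=\sum_\omega(\mathrm i\omega-H)^{-1}h\,\Gamma_\omega\zeta_\omega .
$$

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to zero on $[-1,1]$ and to one outside $(-2,2)$. Put $\psi(0)=0$ and

$$
\psi(x)=R^{1+\gamma}\Big[\chi\Big(\frac{x_1}{\delta R}\Big)U+\kappa(Y-Y^\circ)\Big]_{r=R(x)} . \tag{7}
$$

Since $X(x,R(x))$ lies in the compact set $\{V=1\}$, (a) holds.

To prove (b), fix $r$ at the current value of $R$. By (5), the velocity of $X(x,r)$ is bounded in terms of $K$. Both $R/r$ and $X(x,R)$ are locally Lipschitz functions of $X(x,r)$, and these functions do not depend on $r$. Since also $|\dot x_1|\le C_KR$, (b) follows.

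*Step 3: A decrease estimate.* Put $\mu_y=1$. We claim that $M$, a number $\sigma\in(0,1/2)$, and $\delta$ can be chosen so that the following holds with $\eta=\sigma$ and every sufficiently small constant $r$.

*If a trajectory with $|w-\psi|\le\eta R^{1+\gamma}$ satisfies $V\le1+\sigma$ and $V_j\ge1-\sigma$ on $I=[t_1,t_2]$, then*

$$
V_j(t_2)-V_j(t_1)\le\frac\sigma2-c\,\mu_j|I| . \tag{8}
$$

Here and below, the scaled quantities are taken at the constant scale $r$.

First let $j=y$. On $I$, the ratio $R/r$ and the vectors $\zeta_\omega(x,R)$ are bounded independently of $M$. By (7) and the homogeneity of $\kappa$, we get $|\tilde w-\kappa(Y)|\le C$, with $C$ independent of $M$, $\sigma$, $\delta$, and $r$. Hence (2) gives

$$
\dot V_y\le-\lambda V_y+C/M\le-\lambda/4
$$

for large $M$, which proves (8). Fix such an $M$.

Now let $j=\omega\in\Omega$. Write

$$
\mu=\mu_\omega,\qquad \bar\mu=r^{\gamma/m},\qquad \theta=(\delta+\bar\mu)^{1/2}.
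$$

We may assume $\theta<1$, and then $\mu_\nu\le\bar\mu$ for all $\nu\in\Omega$. In Steps 4 and 5, the constants do not depend on $\sigma$, $\delta$, or $r$. By (6), on $I$ we have

$$
|R/r-1|+|X(x,R)-X(x,r)|\le C\sigma .
$$

We take $\sigma$ small enough that $V\le1+\sigma$ implies $R\le2r$. Then (7) gives

$$
\tilde w=U+\kappa(Z)+\Delta,\qquad Z=Y-Y^\circ,\qquad |\Delta|\le C(\sigma+\mathbf 1_B), \tag{9}
$$

where $B=\{t\in I:|x_1|\le4\delta r\}$. In particular, $\tilde w$ is bounded, and

$$
\dot\zeta_\nu=\mathrm i\nu\zeta_\nu+O(\bar\mu),\qquad \nu\in\Omega . \tag{10}
$$

Assume for the moment that $\mu|I|\le1$.

*Step 4: The set $B$ is small.* Regard $e^{-\mathrm i\omega t}\zeta_{\omega,1}$ as a function of the slow time $\mu t$. By (5), its successive derivatives are $e^{-\mathrm i\omega t}$ times $\zeta_{\omega,2},\dots,\zeta_{\omega,d_\omega},\tilde w$. Since $1/2\le V_\omega\le3/2$, Lemma 4 applies. The times in $I$ at which $|\zeta_{\omega,1}|\le\theta$ therefore have measure at most $C\theta^{1/m}/\mu$.

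Cut $I$ into unit intervals and a remainder of length less than one. The unit intervals on which $|\zeta_{\omega,1}|\le\theta$ throughout are covered by the bound just obtained. Any other unit interval contains a time $t_0$ with $|\zeta_{\omega,1}(t_0)|>\theta$. On that interval, (4) and (10) give

$$
x_1/r=T(t)+O(\bar\mu),\qquad T(t)=\sum_\nu c_\nu\zeta_{\nu,1}(t_0)e^{\mathrm i\nu(t-t_0)} .
$$

Divide $T$ by the largest modulus of its coefficients, which is at least $c\theta$. The frequencies are fixed and distinct, so their Vandermonde matrix is invertible. The quotient therefore satisfies the hypotheses of Lemma 4, with $d=|\Omega|$ and a fixed $C_1$. On $B$ we have $|T|\le C\theta^2$, so the quotient has modulus at most $C\theta$. Thus $B$ meets this unit interval in measure at most $C\theta^{1/m}$. Summing over the intervals gives

$$
\mu|B|\le C\theta^{1/m}+\mu\le C\theta^{1/m}. \tag{11}
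$$

*Step 5: Averaging.* By (10), $\dot Y^\circ=HY^\circ+hU+O(\bar\mu)$. Hence

$$
\dot Z=HZ+h\kappa(Z)+h\Delta+O(\bar\mu).
$$

Since $Z$ is bounded, integrating (2) gives $\int_I|Z|\le C+C\int_I(|\Delta|+\bar\mu)$. Together with (9) and (11), this yields

$$
\mu\int_I|\tilde w-U|\,dt\le C\sigma\mu|I|+C\theta^{1/m}. \tag{12}
$$

By (5) and Lemma 3, there is $c_0>0$ such that

$$
\dot V_\omega\le-c_0\mu+2\mu\operatorname{Re}\sum_{\nu\ne\omega}g_\nu+C\mu|\tilde w-U|,\qquad g_\nu=\zeta_\omega^*P_\omega e_{d_\omega}\Gamma_\nu\zeta_\nu .
$$

Each $g_\nu$ is bounded and satisfies $\dot g_\nu=\mathrm i(\nu-\omega)g_\nu+O(\bar\mu)$. Thus $\mu\big|\int_Ig_\nu\big|\le C\bar\mu$. Using (12), we obtain

$$
V_\omega(t_2)-V_\omega(t_1)\le-(c_0-C\sigma)\mu|I|+C\theta^{1/m}.
$$

Choose $\sigma$ with $C\sigma\le c_0/2$. Then choose $\delta$ and an upper bound for $r$ such that $C\theta^{1/m}\le\min(\sigma/2,c_0/4)$. An interval of any length splits into at most $1+\mu|I|$ intervals of length at most $1/\mu$. Adding the estimates for these intervals proves (8), with $c=c_0/4$.

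*Step 6: Stability.* By (a) and (b), a trajectory as in (c) neither leaves nor reaches the origin in finite time. Let $r=R(x(0))>0$ be small, so that $V(0)=1$.

Suppose $V$ reaches $1+\sigma$ for the first time at $t_2$, say with $V_j(t_2)=1+\sigma$. Applying (8) from the last earlier time at which $V_j=1$ gives $\sigma\le\sigma/2$, which is false. Hence $V<1+\sigma$ and $R\le2r$ at all times.

By (8), no $V_j$ stays above $1-\sigma$ forever. Once $V_j$ has been at most $1-\sigma$, it never again exceeds $1-\sigma/2$, also by (8). Eventually, then, $V\le1-\sigma/2$. By (6), this implies $R\le\vartheta r$ for a fixed $\vartheta<1$. Repeating the argument shows that $R\to0$, which proves (c). ∎

## IV. Types Without Critical Cases

In this section the type is not odd unless stated otherwise. When discussing the first $m$ equations, we write $x=(x_1,\dots,x_m)$ and $v=x_{m+1}$.

### A. Conditions for a System of Parametric Type to Be Stabilizable

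For a parametric type, put $q=q_m$. Put $p=p_m$ if this number is finite, and $p=2q+2$ otherwise. In both cases $p$ is even, and

$$
\gamma=\frac{q}{p-q}\in(0,1).
$$

**Lemma 5.** For a system of parametric type, an analytic lower triangular change of $x$ and a rescaling of $v$ bring the first $m$ equations to the form

$$
\dot x=Ax+b\varphi(x,v),\qquad \varphi=x_1v^q+\varepsilon v^p+O\big(|x|^2+|x||v|^{q+1}+|v|^{p+1}\big), \tag{13}
$$

where $(A,b)$ is as in (3) and $A$ is similar to $A_m$. If $p_m=\infty$, then $\varepsilon=0$ and $\varphi(0,v)\equiv0$. Otherwise, $\varepsilon$ can be given any positive value without changing $A$.

*Proof.* Since $(1,0,\dots,0,q)$ is essential, $x_1v^q$ is the only monomial $x_jv^s$ with $j\le m$ and $1\le s\le q$ that occurs in $f_m$. Thus $f_m$ is the sum of a linear form in $x$, terms $\beta x_1v^q+\beta'v^p$, and a remainder as in (13). Here $\beta\neq0$, and $\beta'\ne0$ exactly when $p_m<\infty$.

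Since $p_1=\dots=p_{m-1}=1$, the function $x_1$ and its first $m-1$ time derivatives are lower triangular coordinates in $x$. The derivative of the last one is $a(x)f_m+a_0(x)$, where $a(0)\ne0$ and $a_0(0)=0$. It therefore has an expansion of the same form.

Because $q$ is odd, rescaling $v$ makes $\beta=1$. Multiplying all of $x$ by a nonzero constant preserves $A$ and $\beta$, and multiplies $\beta'$ by that constant. Finally, if $p_m=\infty$, analyticity gives $f_m(0,v)\equiv0$. ∎

These changes do not affect the orders $p_i$ for $i>m$.

**Theorem 1.** For an analytic system (1) of parametric type, the following conditions are equivalent.

(i) The system is stabilizable.

(ii) The system is asymptotically controllable.

(iii) Either $p_m=\infty$ and $A_m$ has no eigenvalue with positive real part, or $p_m<\infty$ and $A_m$ has no positive real eigenvalue.

When they hold, the stabilizer can be chosen locally Lipschitz away from the origin.

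*Proof.* We already know that (i) implies (ii). For the other implications we use (13).

*(iii) implies (i).* Take $R$, $\psi$, $\delta$, and $\eta$ from Proposition 1. They do not depend on $\varepsilon$. Consider the pair

$$
(\xi,\tau)=\big(x_1/R,\ \psi/R^{1+\gamma}\big).
$$

By (a), it lies in a compact set $\mathcal K$ defined by $|\xi|,|\tau|\le C_0$ and one further condition: for $|\xi|<\delta$, we require $\tau=0$ if $p_m=\infty$, and $\tau\ge0$ if $p_m<\infty$. We first find a continuous function $s(\xi,\tau)$ on $\mathcal K$ such that

$$
\xi s^q+\varepsilon s^p=\tau . \tag{14}
$$

If $p_m=\infty$, take $s=(\tau/\xi)^{1/q}$ for $|\xi|\ge\delta$, and $s=0$ for $\tau=0$. The two formulas agree where both apply.

If $p_m<\infty$, then $p-q$ is odd. The left side of (14) increases strictly to infinity on the half-line

$$
s\ge-\Big(\frac{q\xi}{p\varepsilon}\Big)^{1/(p-q)},
$$

starting from the value $-c\,\varepsilon^{-\gamma}|\xi|^{1+\gamma}$, where $c$ depends only on $p$ and $q$. Choose $\varepsilon$ so small that $c\,\varepsilon^{-\gamma}\delta^{1+\gamma}\ge C_0$. Then (14) has exactly one solution on this half-line at every point of $\mathcal K$. The solution is bounded and has closed graph, so it is continuous.

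Put $\rho_0=R^{1/(p-q)}$. Since $|x|\le CR$, (13) gives, uniformly for bounded $s$,

$$
R^{-1-\gamma}\varphi(x,\rho_0s)=\xi s^q+\varepsilon s^p+O\big(R^{1-\gamma}+\rho_0\big). \tag{15}
$$

Let $\Psi$ be a polynomial within $\eta'$ of $s(\xi,\tau)$ on $\mathcal K$. Define the admissible functions

$$
k=\rho_0\,\Psi\big(x_1/R,\ \psi/R^{1+\gamma}\big),\qquad \rho=\eta'\rho_0 ,
$$

with $k(0)=0$. They satisfy (B1). If $|v|\le K\rho$, then $|\varphi|\le C_KR^{1+\gamma}$ by (15), so (B2) follows from Proposition 1(b). For small $\eta'$, (14) and (15) show that, near the origin, $|v-k|\le\rho$ implies $|\varphi-\psi|\le\eta R^{1+\gamma}$. Hence (B3) follows from Proposition 1(c). Corollary 1 now gives an admissible stabilizer.

*(ii) implies (iii) when $p_m=\infty$.* In this case $|\varphi|\le C(|x|+|v|)|x|$. Suppose $A$ has an eigenvalue with positive real part. Choose $\theta>0$ smaller than this real part and different from the real parts of all eigenvalues. Splitting $A-\theta$ into its stable and unstable parts gives a quadratic form $Q$ that takes positive values and satisfies $\dot Q\ge2\theta Q+|x|^2$ along $\dot x=Ax$.

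Along (13), we then have $\dot Q\ge2\theta Q$ as long as $(x,v)$ stays in a fixed small ball. Every trajectory that starts with $Q>0$ leaves this ball, so (ii) fails.

*(ii) implies (iii) when $p_m<\infty$.* Let $\varphi^-=\max(-\varphi,0)$. Since $\varepsilon>0$ and $p$ is even, Young's inequality gives $\varphi^-\le C|x|^{1+\gamma}$ near the origin.

Suppose $\ell A=\lambda\ell$ for a nonzero real row $\ell$ and some $\lambda>0$. By controllability we may assume $\ell b=1$. Consider a trajectory with $x(0)=ab$, $a>0$, that satisfies $|x|,|v|\le r$ for all $t\ge0$. We show that this is impossible for small $r$, however small $a$ is.

Since $\ell x$ is bounded, $a+\int_0^\infty e^{-\lambda t}\varphi\,dt=0$. Consequently,

$$
J:=a+\int_0^\infty e^{-\lambda t}|\varphi|\,dt=2\int_0^\infty e^{-\lambda t}\varphi^-dt\le C\int_0^\infty e^{-\lambda t}|x|^{1+\gamma}dt . \tag{16}
$$

For small $r$, this gives $0<J<r$. Define $T>0$ by $J=re^{-\lambda T}$. The function $\hat x=e^{-\lambda t}x$ solves

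$$
\dot{\hat x}=(A-\lambda)\hat x+be^{-\lambda t}\varphi .
$$

The norms of $\hat x(0)$ and $\hat x(T)$, and the $L^1$ norm of the forcing term, are all at most $J$. Integrate the stable part of $A-\lambda$ forward from $0$, and the remaining part backward from $T$. For $0\le t\le T$, this yields

$$
|\hat x(t)|\le CJ(1+T-t)^m,\qquad |x(t)|\le Cr(1+T-t)^me^{-\lambda(T-t)} .
$$

The last integral in (16) is therefore at most

$$
\int_0^T|\hat x||x|^\gamma dt+\frac{r^{1+\gamma}e^{-\lambda T}}{\lambda}\le CJr^\gamma ,
$$

with $C$ independent of $a$, $r$, and the trajectory. Hence $J\le CJr^\gamma$, which is false for small $r$. ∎

**Remark 1.** The term $x_1v^q$ dominates the quadratic terms when $|v|^q\gg|x|$ and $|x_1|$ is comparable to $|x|$. It can compete with $v^p$ only when $|v|^{p-q}\le C|x|$. These requirements are compatible exactly when $2q<p$.

**Example 1.** Let $D=d/dt$, and let $g$ be any analytic function without constant or linear terms. The equations

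$$
D^2(D^2+1)^2(D^2-D+1)\,y=yv+v^4+g(y,\dots,y^{(7)}),\qquad \dot v=u
$$

define a system of parametric type, with $n=9$, $m=8$, $q_m=1$, and $p_m=4$. Eight modes of its linearization are uncontrollable. Two of them grow exponentially, and the other six form three Jordan blocks on the imaginary axis. By Theorem 1, the system is stabilizable for every $g$.

Both essential monomials are needed. If $v^4$ is deleted, Theorem 1 shows that the system is stabilizable for no $g$. If $yv$ is deleted and $g=0$, then $D(D^2+1)^2(D^2-D+1)y$ never decreases.

### B. Critical Cases of the Remaining Types

**Proposition 2.** Every type that is neither odd nor parametric contains two polynomial systems with the same linearization, such that one is stabilizable and the other is not asymptotically controllable. Their common state matrix has no eigenvalue with positive real part.

*Proof.* Let $S_i$ be the sum of the monomials whose multi-indices belong to $E^i$, each with coefficient one. A system has the given type whenever every $f_i-S_i$ depends only on $x_1,\dots,x_i$. Let $l\le m$ be the first index with $p_l>1$. Then $S_i=x_{i+1}$ for $i<l$, while $S_l$ and $S_m$ have no linear terms.

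Take $f_i=S_i$ for $i>m$. The other equations will contain a polynomial $g(x_1)=O(x_1^2)$, on which the linearization does not depend.

*Case A: $l=m$.* Take $f_i=x_{i+1}$ for $i<m$, and

$$
f_m=S_m+g(x_1)-\sum_{j=2}^m\binom{m-1}{j-2}x_j .
$$

These equations say that $D(D+1)^{m-1}x_1=S_m+g$. Put $\xi=(D+1)^{m-1}x_1$, which is a linear form in $x$.

*Case B: $l<m$.* Put $\xi=x_l$, and take

$$
f_i=\begin{cases}x_{i+1}-x_i,& i<l,\\ S_l+g(x_1),& i=l,\\ S_i+x_1+\dots+x_{i-1}-mx_i,& l<i\le m .\end{cases}
$$

In both cases $\dot\xi=S_l+g$. The matrix $A_m$ has a simple zero eigenvalue, and its other eigenvalues have negative real parts. In Case B this follows from its block triangular form, with Gershgorin's theorem applied to the block $l<i\le m$. The equations after the $m$th contribute a nilpotent block. This proves the assertion about eigenvalues.

*A system that is not asymptotically controllable.* Take $g=x_1^2$, and consider trajectories that stay in a sufficiently small ball.

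In Case B, we have $S_m\ge-C|x||v|$, because $S_m(0,v)\ge0$. Hence, for each $i\le m$, $f_i\ge0$ on the face $x_i=0$ of the nonnegative orthant of $\mathbb R^m$. This orthant is therefore invariant, and $\dot x_l\ge0$ on it. No trajectory that starts in its interior tends to the origin.

In Case A, put $\varphi=S_m+x_1^2$ and $x'=(x_2,\dots,x_m)$. At $x'=0$,

$$
\varphi=x_1^2+v^{p_m}+x_1v^{q_m}+O(x_1^2|v|),
$$

where terms with infinite exponent are omitted. This expression is nonnegative for $x_1\ge0$. That is clear unless $q_m$ is odd. If $q_m$ is odd, then $p_m\le2q_m$, since the type is not parametric, and so $|x_1v^{q_m}|\le(x_1^2+v^{p_m})/2$. Every monomial of $S_m$ contains $v$, and it follows that

$$
\varphi\ge-C|v||x'|\qquad\text{whenever }x_1\ge0 .
$$

Start at $x=(a,0,\dots,0)$ with $a>0$. The vector $x'$, if present, is the state of a stable linear system driven by $\varphi$ from zero initial data. Thus $\int_0^t|x'|\le C\int_0^t|\varphi|$. Since $v$ is small, as long as $x_1\ge0$ we get

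$$
\int_0^t\varphi^-\le\frac12\int_0^t|\varphi|,\qquad\text{and hence}\qquad (D+1)^{m-1}(x_1-a)=\int_0^t\varphi\ge0 .
$$

The function $x_1-a$ has zero initial data, and the inverse of $D+1$ preserves nonnegativity. Therefore $x_1\ge a$ at all times.

*A stabilizable system.* By Corollary 1, it suffices to choose $g$ so that the first $m$ equations have a stabilizing band. We will take $k$ Lipschitz and $\rho$ a multiple of $|x|$, so that (B1) and (B2) are automatic.

Let $x^0$ be the null vector of $A_m$ with $\xi(x^0)=1$. Its first entry is $1$, and in Case A its other entries vanish. Put $z=x-\xi x^0$. The matrix $A_m$ is Hurwitz on the invariant subspace $\ker\xi$. Let $Q$ be the positive definite quadratic form on this subspace whose derivative along $\dot z=A_mz$ is $-|z|^2$, and put $\mathcal V=\xi^2+Q(z)$.

Assume first that we are in Case B, or in Case A with $p_m>2$. Take $k=0$ and $\rho=|x|$. For $|v|\le|x|$,

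$$
S_l=\beta\xi^2+O(|z||x|+|x|^3)
$$

with a constant $\beta$. In Case B this holds because $S_l$ does not involve $v$. In Case A we have $q_m\ne1$, since the type is not parametric. The only possible quadratic monomials are then $x_jv=z_jv$ with $j\ge2$, and the formula holds with $\beta=0$.

Take $g=-\beta x_1^2-\Lambda x_1^3$ with $\Lambda\ge1$. For $|x|\le1/\Lambda$,

$$
\dot\xi=-\Lambda\xi^3+O(|z||x|+|x|^3),\qquad \dot z=A_mz+O(|x|^2),
$$

with constants independent of $\Lambda$. Therefore

$$
\dot{\mathcal V}\le-2\Lambda\xi^4-\tfrac12|z|^2+C|x|^4 .
$$

For large $\Lambda$, the right side is negative definite near the origin. This gives (B3).

It remains to treat Case A with $p_m=2$, where $S_m=v^2$. Take $g=-x_1^2$, $k=2\max(-\xi,0)$, and $\rho=\eta|x|$. Since $\xi(k^2-\xi^2)\le-|\xi|^3$, the trajectories with $|v-k|\le\rho$ satisfy

$$
\dot{\mathcal V}\le-2|\xi|^3-|z|^2+C\eta|x|^3+C|z||x|^2 .
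$$

For small $\eta$, this is again negative definite near the origin. ∎

We can now solve the problem posed in Section II.

**Theorem 2.** For a type $[\![E^1,\dots,E^{n-1}]\!]$ of analytic systems (1), the following conditions are equivalent.

(i) The type has no critical case.

(ii) Within the type, asymptotic controllability depends only on the linearization.

(iii) Every system of the type whose linearization has no uncontrollable eigenvalue with positive real part is stabilizable.

(iv) The type is odd or parametric.

*Proof.* Odd types satisfy (i)–(iii) by Corollary 1. Parametric types satisfy them by Theorem 1, because $A_m$ is a block of the linearization and its eigenvalues are uncontrollable. By Proposition 2, each of (i)–(iii) fails for every other type. ∎

**Corollary 2.** A type $[\alpha^1,\dots,\alpha^{n-1}]$ of analytic systems has no critical case if and only if one of the following holds.

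(i) Every $\alpha^i$ has the form $(0,\dots,0,p_i)$ with $p_i$ odd.

(ii) For some $m$, we have $\alpha^i=(0,\dots,0,1)$ for $i<m$, $\alpha^m=(1,0,\dots,0,q)$ with $q$ odd, and $\alpha^i=(0,\dots,0,p_i)$ with $p_i$ odd for $i>m$.

*Proof.* The type contains $[\![\{\alpha^1\},\dots,\{\alpha^{n-1}\}]\!]$, which is odd or parametric only in the listed cases. This proves necessity. In case (i), every member has odd type. In case (ii), every member has parametric type with the same $m$. Moreover, $p_m=\infty$, because a pure power would precede $\alpha^m$ lexicographically. The same test from Theorem 1 therefore applies to all members. ∎

**Example 2.** The least multi-indices do not suffice to locate all the types without critical cases. The types

$$
[\![\{(0,1)\},\{(0,0,4),(1,0,1)\}]\!],\quad [\![\{(0,1)\},\{(0,0,4),(1,0,2)\}]\!],\quad [\![\{(0,1)\},\{(0,0,4)\}]\!]
$$

all refine $[(0,1),(0,0,4)]$. The first has no critical case, while the other two have one.

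The boundary $p_m=2q_m$ can be seen in

$$
\dot x_1=x_2^p+x_1x_2^3+ax_1^2,\qquad \dot x_2=u .
$$

For $p=8$, this system is stabilizable for every $a$. For $p=6$ and $a\ge1/4$, it satisfies $\dot x_1\ge0$ and is not asymptotically controllable.

## V. Conclusion

For analytic single-input lower triangular forms, the linearization decides local stabilizability by continuous static feedback throughout a type exactly when the type is odd or parametric. In a parametric type, the test concerns only the eigenvalues of one block of the Jacobian, and it decides asymptotic controllability as well. Whether a type has a critical case depends on at most two essential multi-indices of each equation, and one of them is in general invisible to the classification by least multi-indices.

## References

[1] D. Zhang and Y. Sun, "Classifications of single-input lower triangular forms," arXiv:2208.07027, 2022.

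[2] S. Čelikovský and H. Nijmeijer, "Equivalence of nonlinear systems to triangular form: the singular case," *Syst. Control Lett.*, vol. 27, pp. 135–144, 1996.

[3] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983, pp. 181–191.

[4] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Syst. Control Lett.*, vol. 17, pp. 89–104, 1991.

[5] S. Čelikovský and E. Aranda-Bricaire, "Constructive nonsmooth stabilization of triangular systems," *Syst. Control Lett.*, vol. 36, pp. 21–37, 1999.

[6] C. Qian and W. Lin, "A continuous feedback approach to global strong stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 46, pp. 1061–1079, 2001.

[7] W. P. Dayawansa, C. F. Martin, and G. Knowles, "Asymptotic stabilization of a class of smooth two-dimensional systems," *SIAM J. Control Optim.*, vol. 28, pp. 1321–1349, 1990.

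[8] D. Aeyels, "Stabilization of a class of nonlinear systems by a smooth feedback control," *Syst. Control Lett.*, vol. 5, pp. 289–294, 1985.

[9] J.-H. Fu and E. H. Abed, "Linear feedback stabilization of nonlinear systems with an uncontrollable critical mode," *Automatica*, vol. 29, pp. 999–1010, 1993.

[10] B. Hamzi and A. J. Krener, "The controlled center systems," in *Proc. IEEE Conf. Decision and Control*, 2006.

[11] S. H. Saperstone and J. A. Yorke, "Controllability of linear oscillatory systems using positive controls," *SIAM J. Control*, vol. 9, pp. 253–262, 1971.

[12] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, pp. 339–353, 1972.

[13] G. V. Smirnov, "Stabilization by constrained controls," *SIAM J. Control Optim.*, vol. 34, pp. 1616–1649, 1996.

[14] H. J. Sussmann, E. D. Sontag, and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Autom. Control*, vol. 39, pp. 2411–2425, 1994.

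[15] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Math. USSR-Sb.*, vol. 37, pp. 535–557, 1980.

[16] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, pp. 381–389, 1978.

[17] O. I. Goncharov, "Asymptotic stabilization of a class of bilinear systems by a variable structure feedback," *Differential Equations*, vol. 47, 2011.

[18] L. Praly and Z.-P. Jiang, "Linear output feedback with dynamic high gain for nonlinear systems," *Syst. Control Lett.*, vol. 53, pp. 107–116, 2004.
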